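# On removing non-unique multipliers in parametric equilibria under the constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized equations whose constraint set is given by finitely many $C^2$ inequalities satisfying the constant rank constraint qualification at a reference point. We ask when the non-uniqueness of multipliers can be removed by describing the same set differently. The set has a local $C^2$ description with a polyhedral target and unique multipliers if and only if it is $C^2$-cone reducible, and if and only if one linear system, formed from the gradients and Hessians at the reference point, is solvable. This holds whenever at most five constraints are active or the active Jacobian is totally unimodular. It fails for a convex set with six constraints. For $C^k$ data we find the optimal order of derivatives that decides whether the set is locally $C^k$-diffeomorphic to its tangent cone. Even when the criterion fails, the generalized equation is locally $C^1$-equivalent to a variational inequality over a polyhedral cone.

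**Keywords** Parameterized generalized equation · Constant rank CQ · Nondegeneracy · Cone reducibility · Finite determinacy

**Mathematics Subject Classification** 49J53 · 90C31 · 58K40

## 1 Introduction

Many parameter-dependent equilibria can be written as a generalized equation (GE)

$$0\in F(x,y)+\widehat N_\Gamma(y),\qquad \Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\}. \tag{1}$$

Here $x\in\mathbb R^n$ is a parameter, $F$ is of class $C^1$, the $q_i$ are of class $C^2$, and $\widehat N_\Gamma$ is the regular normal cone. We write $S(x)$ for the solution set.

If the active gradients at a reference solution $\bar y$ are linearly dependent, the multipliers need not be unique. Henrion, Outrata and Surowiec [10] showed that one arbitrary multiplier may still suffice to compute the regular coderivative of $S$. Their assumptions include the Mangasarian–Fromovitz and the constant rank constraint qualifications (MFCQ, CRCQ). Their examples with non-unique multipliers use the set

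$$\{y\in\mathbb R^3\mid y_1^2\pm y_1\le y_3,\ \ y_2^2\pm y_2\le y_3\}. \tag{2}$$

Four constraints are active at the origin, so the transformation formula for surjective constraint Jacobians [10, Theorem 2.1] seems not to apply. However, near the origin the substitution $y=(z_1,z_2,z_3+z_3^2)$ turns (2) into the pyramid $|z_1|,|z_2|\le z_3$. Thus (2) is the preimage of a polyhedron under a smooth diffeomorphism, and in that description the multipliers are unique. Our aim is to decide when this happens.

Call $\Gamma$ *$C^k$-flat* at $\bar y$ if a local $C^k$ diffeomorphism carries it onto its linearized cone $L$. The decisive class is $C^2$, which second-order calculus requires. Define the *excess* of $L$ by

$$c(L):=\#\{\text{facets of }L\}-\dim L+\dim\operatorname{lin}L .$$

Assuming CRCQ at $\bar y$, but neither MFCQ nor convexity, we prove the following.

- The non-uniqueness of multipliers is removable exactly when $\Gamma$ is $C^2$-flat, and exactly when the linear system (8) below is solvable (Theorem 3.3).
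- For $C^k$ data, $k\le\infty$, $C^k$-flatness is decided by the derivatives at $\bar y$ of order at most $\min\{k,\max\{1,c(L)-1\}\}$ (Theorem 3.2). For every excess $c\ge3$, the order $c-1$ cannot be lowered (Example 4.1).
- Flatness is automatic if $c(L)\le2$ or if the active Jacobian is totally unimodular (Corollary 3.1, Theorem 3.4).
- For $C^2$ data, (1) is always locally $C^1$-equivalent to a variational inequality over $L$ with a $C^1$ mapping (Theorem 4.1).

The closest earlier result is Robinson's theorem [17] that a nondegenerate description makes the feasible set diffeomorphic to its tangent cone. The related notion of $C^2$-cone reducibility [2] underlies much of stability theory; see [13] for a recent instance. These works assume a good description, whereas we decide whether one exists.

CRCQ goes back to Janin [11], and its geometry is studied in [1, 12, 16]. Graphical derivatives of $\widehat N_\Gamma$ under constant rank conditions are computed in [3, 9], and limiting coderivatives under other assumptions in [7]. Coordinate changes are used in [14] to straighten an independent subfamily of constraints, and in [8] to study generic constraint systems. In singularity theory, nonlinear arrangements of hypersurfaces are treated under transversality away from the reference point [4]. Here the dependence of the gradients need not be isolated, and no derivatives are lost. We know of no earlier necessary and sufficient point-based test for reducibility under CRCQ.

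Section 2 fixes the terminology. Section 3 characterizes flatness, and Sect. 4 describes how it fails and what remains true.

We write $\operatorname{Gr}$ for a graph, $K^0$ for the polar and $\operatorname{lin}K$ for the lineality space of a cone $K$. A *form* is a homogeneous polynomial, possibly vector-valued. Tangent cones $T$, normal cones $\widehat N,N$ and coderivatives $\widehat D^*,D^*$ are those of [18].

## 2 Definitions and preliminaries

All statements are local. We put $\bar y=0$ and discard the inactive constraints, so that $q(0)=0$. Let $q$ be of class $C^k$, $1\le k\le\infty$, and set

$$a_i:=\nabla q_i(0),\quad A:=\nabla q(0),\quad L:=\{z\mid Az\le0\},\quad L_i:=L\cap a_i^\perp,\quad Z_i:=q_i^{-1}(0).$$

CRCQ means that every subfamily of $\{\nabla q_i(y)\}$ has constant rank for $y$ near $0$. It is assumed throughout. If $a_i=0$, it forces $q_i\equiv0$ near $0$, so we may suppose that all $a_i\neq0$. Then $Z_i$ is a $C^k$ hypersurface tangent to $a_i^\perp$. In particular, for a form $f$ of degree $l$,

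$$f(y)=o(\|y\|^l)\ \text{ on } Z_i\iff f=0\ \text{ on }a_i^\perp. \tag{3}$$

**Definition 2.1** A map $g$ of $\mathbb R^m$ into itself is *normalized* if $g(0)=0$ and $\nabla g(0)=\mathrm{Id}$. The set $\Gamma$ is *$C^k$-flat* if $g(\Gamma)=L$ near $0$ for some normalized $C^k$ map $g$.

**Definition 2.2** A *description with unique multipliers* is a local representation $\Gamma=G^{-1}(\Xi)$, with $G$ of class $C^2$ and $\Xi$ a convex polyhedron, such that $\nabla G(0)^T$ is injective on $N_\Xi(G(0))$.

The set $\Gamma$ is *$C^2$-cone reducible* if locally $\Gamma=G^{-1}(\Xi)$, where $G$ is of class $C^2$, $G(0)=0$, $\nabla G(0)$ is surjective and $\Xi$ is a pointed closed convex cone.

A linear map is injective on a convex cone exactly when it is injective on its span. The first notion therefore amounts to Robinson's nondegeneracy condition

$$\operatorname{Im}\nabla G(0)+\operatorname{lin}T_\Xi(G(0))=\text{the whole space}. \tag{4}$$

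The second is [2, Definition 3.135], without convexity of $\Gamma$.

**Definition 2.3** A *$C^k$ straightening* of $q$ is a normalized $C^k$ map $g$ with $\langle a_i,g\rangle=0$ on $Z_i$ for all $i$. A *straightening of order $j$* is a normalized $C^j$ map with $\langle a_i,g(y)\rangle=o(\|y\|^j)$ on $Z_i$ for all $i$. Order $\infty$ means class $C^\infty$ and every finite order.

For finite $j$, the latter property depends only on the Taylor polynomial of $g$ of degree $j$. The identity is always a straightening of order $1$. In Sect. 4 we shall need straightenings that also satisfy

$$\nabla g(y)^Ta_i=\nabla q_i(y)\qquad(y\in Z_i,\ i=1,\dots,s). \tag{5}$$

**Lemma 2.1** *Let $g$ be a normalized $C^1$ map and $h=g^{-1}$.*

(a) *One has $\langle a_i,g(y)\rangle=o(\|y\|^j)$ on $Z_i$ if and only if $q_i(h(z))=o(\|z\|^j)$ on $a_i^\perp$.*

(b) *If $\langle a_i,g\rangle=0$ on $Z_i$, then $\operatorname{sign}q_i=\operatorname{sign}\langle a_i,g\rangle$ near $0$. In particular, a $C^1$ straightening maps $\Gamma$ onto $L$.*

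*Proof* The gradient of $q_i\circ h$ at $0$ is $a_i$. Hence its zero set $g(Z_i)$ is a graph $\{z+\gamma(z)a_i\mid z\in a_i^\perp\}$ with $\gamma(z)=o(\|z\|)$. By the mean value theorem, $q_i(h(z+ta_i))$ equals $t-\gamma(z)$ times a factor lying between two positive constants. Both conditions in (a) say that $\gamma(z)=o(\|z\|^j)$, and the hypothesis of (b) says that $\gamma=0$. □

**Lemma 2.2** *Let $r=\operatorname{rank}A$. Choose orthonormal coordinates $y=(u,t)$ in which the $a_i$ span $\mathbb R^r\times\{0\}$, and put $\tilde q(u):=q(u,0)$. Then $\tilde q$ satisfies CRCQ. If $q$ has a straightening of order $j$, so does $\tilde q$. If $\tilde q$ has a $C^k$ straightening, so does $q$, and property (5) carries over.*

*Proof* Let $B$ index $r$ independent vectors $a_i$, and complete $q_B$ to local coordinates. Since $\nabla q$ has constant rank $r$, the map $q$ does not depend on the added coordinates. Hence $q=\tilde q\circ p$, where $p:=\tilde q_B^{-1}\circ q_B$ is a $C^k$ submersion with $\nabla p(0)=[\mathrm{Id}\ \ 0]$. This gives CRCQ for $\tilde q$.

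If $g$ has order $j$ for $q$, the first $r$ components of $g(u,0)$ have order $j$ for $\tilde q$. If $\tilde g$ straightens $\tilde q$, then $(u,t)\mapsto(\tilde g(p(u,t)),t)$ straightens $q$. Property (5) carries over by the chain rule. □

## 3 When $\Gamma$ is flat

We need two auxiliary statements. The first prescribes the derivatives of a straightening.

**Lemma 3.1** *Let $q$ have a $C^k$ straightening $g$, and let $g_0$ be a straightening of order $j$, where $1\le j\le k\le\infty$. Then $q$ has a $C^k$ straightening whose derivatives at $0$ up to order $j$ are those of $g_0$.*

*Proof* Let $P_1=\mathrm{Id},P_2,\dots$ be the homogeneous Taylor terms of $g_0\circ g^{-1}$ up to degree $j$. By Lemma 2.1(b), $g^{-1}$ maps $a_i^\perp$ into $Z_i$. Hence each $P_l$ maps each $a_i^\perp$ into itself.

For finite $j$, put $P=\sum_{l\le j}P_l$. For $j=\infty$, take Borel's series $P(z)=\sum_l\beta(z/\varepsilon_l)P_l(z)$, where $\beta$ is a smooth scalar cutoff equal to $1$ near $0$ and $\varepsilon_l\downarrow0$ sufficiently fast. In both cases $P$ is smooth, has the Taylor terms $P_l$, and preserves each $a_i^\perp$. So $P\circ g$ is as required. □

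The second statement is algebraic. It is a variant of the regularity bound for logarithmic vector fields due to Derksen and Sidman [5], in the form given by Saito [19, Proposition 1.3]. Our proof follows the approximation method of [5].

**Lemma 3.2** *Let the nonzero vectors $a_1,\dots,a_s$ span $\mathbb R^m$, and let $f_1,\dots,f_s$ be scalar forms of degree $l\ge\max\{1,s-m\}$. Consider the conditions*

$$\langle a_\nu,\theta\rangle=f_\nu\ \text{ on }a_\nu^\perp\qquad(\nu=1,\dots,s) \tag{6}$$

*on an $\mathbb R^m$-valued form $\theta$ of degree $l$. If any $s-1$ of them can be satisfied simultaneously, then all of them can.*

*Proof* Let $R$ be the real polynomial ring in $d$ variables and $\mathfrak m$ the ideal they generate. Let $E$ be a real vector space of dimension $c$. Let $U\subseteq R\otimes E$ be the submodule generated by finitely many elements $\ell_ie_i$, with arbitrary linear forms $\ell_i$ and vectors $e_i\in E$. Put

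$$U^{\rm sat}:=\{f\mid \mathfrak m^Nf\subseteq U\text{ for some }N\}.$$

We claim that $U^{\rm sat}$ and $U$ agree in all degrees $\ge c$.

We use induction on $c+d$. The cases $c=0$ and $d=0$ are trivial, so let $c,d\ge1$, and discard the generators with $e_i=0$. If the remaining $\ell_i$ do not span the linear forms, then after a linear substitution some variable occurs in no generator. It is a nonzerodivisor modulo $U$, and so $U^{\rm sat}=U$.

Assume now that the $\ell_i$ span the linear forms. Let $f'\in U^{\rm sat}$ be homogeneous of degree $\ge c-1$. The induction hypothesis for $E/\mathbb Re_i$ gives $f'\in U+Re_i$, hence $\ell_if'\in U$. This holds for all $i$, so

$$\mathfrak mf'\subseteq U. \tag{7}$$

The module $(R\otimes E)/U^{\rm sat}$ has finitely many associated primes, and $\mathfrak m$ is not one of them. Hence some linear form $\ell\neq0$ is a nonzerodivisor on it. Let $f\in U^{\rm sat}$ be homogeneous of degree $\ge c$. The induction hypothesis for $R/(\ell)$ gives $f=u+\ell f'$, with $u\in U$ and $f'$ homogeneous of degree $\deg f-1$. Then $\ell f'\in U^{\rm sat}$, so $f'\in U^{\rm sat}$, and (7) yields $f\in U$. The claim is proved.

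Now take $d=m$, $E=\mathbb R^s/\operatorname{Im}A$ and $\ell_i=\langle a_i,\cdot\rangle$, and let $e_i$ be the class of the $i$th unit vector. Condition (6) says that $\ell_\nu$ divides $f_\nu-\langle a_\nu,\theta\rangle$ for each $\nu$. It is therefore solvable if and only if $f:=\sum f_\nu e_\nu$ lies in $U$. The hypothesis gives $f\in U+Re_i$, hence $\ell_if\in U$, for every $i$. So $f\in U^{\rm sat}$. Since $l\ge s-m=\dim E$, the claim gives $f\in U$. □

**Theorem 3.1** *Let $q$ be of class $C^k$, $1\le k\le\infty$, and satisfy CRCQ. Put $c=s-\operatorname{rank}A$ and $j=\min\{k,\max\{1,c-1\}\}$. If $q$ has a straightening of order $j$, then it has a $C^k$ straightening. For $k=1$ the hypothesis always holds, and the straightening can be chosen to satisfy (5).*

*Proof* We use induction on $s$, taking the identity for $s=0$. By Lemma 2.2 we may assume that the $a_i$ span $\mathbb R^m$. Deleting $q_i$ preserves CRCQ and straightenings of order $j$, and it does not increase $c$. Hence the system without $q_i$ has a $C^k$ straightening $g^i$.

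*Step 1: raising the order.* Let $P$ be a polynomial of degree at most $l-1$ which is a straightening of $q$ of order $l-1$, where $j\le l-1<k$. Then $j=\max\{1,c-1\}$, so $l\ge c$. Regard $Z_\nu$ as a $C^k$ graph over $a_\nu^\perp$. Taylor's formula gives a form $f_\nu$ of degree $l$ with

$$\langle a_\nu,P(y)\rangle=-f_\nu(y)+o(\|y\|^l)\quad\text{on }Z_\nu .$$

By Lemma 3.1 we can arrange that $g^i=P+\theta^i+o(\|y\|^l)$ with a form $\theta^i$ of degree $l$. For $\nu\ne i$, the function $\langle a_\nu,g^i\rangle$ vanishes on $Z_\nu$, so (3) gives $\langle a_\nu,\theta^i\rangle=f_\nu$ on $a_\nu^\perp$. Lemma 3.2 now provides a solution $\theta$ of (6). By (3), $P+\theta$ is a straightening of order $l$.

Repeating this step, and using Borel's lemma if $k=\infty$, we obtain a straightening $g_0$ of $q$ of order $k$.

*Step 2: gluing.* By Lemma 3.1 we can arrange that all derivatives of $g^i-g_0$ up to order $k$ vanish at $0$. The open sets $\{\langle a_i,\cdot\rangle\ne0\}$ cover the unit sphere. Take a smooth partition of unity $(\chi_i)$ on the sphere with supports in these sets, and extend it homogeneously of degree $0$. Put $g(0)=0$ and

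$$g:=\sum_i\chi_ig^i=g_0+\sum_i\chi_i\,(g^i-g_0)\quad\text{away from }0 .$$

For finite $l\le k$ and $|\alpha|\le l$, we have $\partial^\alpha\chi_i=O(\|y\|^{-|\alpha|})$ and $\partial^\alpha(g^i-g_0)=o(\|y\|^{l-|\alpha|})$. Leibniz's rule gives $\partial^\alpha(g-g_0)=o(\|y\|^{l-|\alpha|})$. Hence $g$ is a normalized $C^k$ map.

Let $y\in Z_\nu\setminus\{0\}$ be small. Then $y/\|y\|$ is close to $a_\nu^\perp$, so $\chi_\nu$ vanishes near $y$. Moreover, $\langle a_\nu,g^i(y)\rangle=0$ for $i\neq\nu$. Thus $\langle a_\nu,g(y)\rangle=0$, and $g$ is a straightening.

If $k=1$, take $g_0=\mathrm{Id}$. The $g^i$ then need no adjustment and, by induction, satisfy (5) for all indices other than $i$. At the point $y$ above,

$$\nabla g(y)^Ta_\nu=\sum_{i\ne\nu}\chi_i(y)\nabla q_\nu(y)+\sum_{i\neq\nu}\langle a_\nu,g^i(y)\rangle\nabla\chi_i(y)=\nabla q_\nu(y).$$

At $y=0$, (5) holds by normalization. □

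The case $k=1$ serves below as a tool. It shows that $T_\Gamma(0)=L$, and it lets us pass from the system $q$ to the set $\Gamma$.

**Lemma 3.3** *If $g$ is a normalized $C^1$ map with $g(\Gamma)=L$ near $0$, then $q_i\circ g^{-1}$ vanishes on $L_i$ near $0$ for every $i$.*

*Proof* Let $g_1$ be a $C^1$ straightening. Then $\kappa:=g_1\circ g^{-1}$ is normalized and maps $L$ onto $L$ near $0$. For small $z\in L$, let $C$ and $C'$ be the faces of $L$ containing $z$ and $\kappa(z)$ in their relative interiors. The matrix $\nabla\kappa(z)$ maps $T_L(z)$ onto $T_L(\kappa(z))$. It therefore maps the lineality space $\operatorname{span}C$ onto $\operatorname{span}C'$.

There are finitely many faces and $\nabla\kappa(z)$ is close to $\mathrm{Id}$, so $C=C'$. Thus $\kappa(L_i)\subseteq L_i$ near $0$, and Lemma 2.1(b), applied to $g_1$, gives the assertion. □

**Theorem 3.2** *Let $q$ be of class $C^k$, $1\le k\le\infty$, and satisfy CRCQ. Put $j=\min\{k,\max\{1,c(L)-1\}\}$. The following are equivalent:*

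(a) *$\Gamma$ is $C^k$-flat;*

(b) *$\Gamma$ is $C^j$-flat;*

(c) *there is a normalized polynomial map $Q$ with $q_i(Q(z))=o(\|z\|^j)$ on $L_i$ for all $i$.*

*Proof* Clearly (a) implies (b). If $g$ is as in (b), Lemma 3.3 shows that the Taylor polynomial of $g^{-1}$ of degree $j$ satisfies (c).

Assume (c). The homogeneous Taylor terms of $q_i\circ Q$ up to degree $j$ vanish on the convex cone $L_i$, hence on its span. So the estimate in (c) holds on $\operatorname{span}L_i$.

Let $V=\operatorname{span}L$. The vectors $a_i$ with $L_i=L$ span $V^\perp$; let $B$ index a basis among them. For each facet of $L$, choose one index $i$ for which $L_i$ is that facet, and collect these indices in $J$. Then $L=\{A_Bz=0,\ A_Jz\le0\}$. A $C^1$ straightening and Lemma 2.1(b) show that locally

$$\Gamma=\{q_B=0,\ q_J\le0\}.$$

In coordinates $(u,t)\in V\times V^\perp$, the manifold $\{q_B=0\}$ is a $C^k$ graph $t=\gamma(u)$ with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Put $\hat q(u):=q_J(u,\gamma(u))$. For $J'\subseteq J$,

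$$\operatorname{rank}\nabla\hat q_{J'}(u)=\operatorname{rank}\nabla q_{B\cup J'}(u,\gamma(u))-\#B,$$

so $\hat q$ satisfies CRCQ. Furthermore, $\#J-\operatorname{rank}\nabla\hat q(0)=c(L)$, and the orthogonal complement of $\nabla\hat q_i(0)$ in $V$ is $\operatorname{span}L_i$.

Write $Q(u,0)=(Q_1(u),Q_2(u))$. The estimates for $i\in B$ give $Q_2(u)-\gamma(Q_1(u))=o(\|u\|^j)$. Those for $i\in J$ then give $\hat q_i(Q_1(u))=o(\|u\|^j)$ on $\operatorname{span}L_i$. By Lemma 2.1(a), $Q_1^{-1}$ is a straightening of $\hat q$ of order $j$. Theorem 3.1 yields a $C^k$ straightening $\hat g$ of $\hat q$. The normalized map $(u,t)\mapsto(\hat g(u),\,t-\gamma(u))$ carries $\Gamma$ onto $L$. □

**Corollary 3.1** *Let $q$ be of class $C^k$ and satisfy CRCQ. If $c(L)\le2$, then $\Gamma$ is $C^k$-flat. This applies whenever $s-\operatorname{rank}A\le2$, and whenever $s\le5$.*

*Proof* Here $j=1$, and $Q=\mathrm{Id}$ satisfies (c). In the notation of the last proof, $\#B+\#J\le s$, $\#B=m-\dim L$ and $\dim\operatorname{lin}L=m-\operatorname{rank}A$. Hence $c(L)\le s-\operatorname{rank}A$. Pointed cones of dimension at most two have excess $0$, so $c(L)\ge3$ requires at least six facets. □

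We can now answer the question of the introduction.

**Theorem 3.3** *Let $q$ be of class $C^2$ and satisfy CRCQ. The following are equivalent:*

(i) *$\Gamma$ has a description with unique multipliers;*

(ii) *$\Gamma$ is $C^2$-cone reducible;*

(iii) *$\Gamma$ is $C^2$-flat;*

(iv) *there are a normalized $C^1$ map $g$ with $g(\Gamma)=L$ and a $C^1$ matrix function $M$ with $M(0)=\mathrm{Id}$ such that $\widehat N_\Gamma(y)=M(y)N_L(g(y))$ for $y\in\Gamma$ near $0$;*

(v) *there is a quadratic form $\theta:\mathbb R^m\to\mathbb R^m$ such that*

$$\langle a_i,\theta(d)\rangle=\tfrac12\langle d,\nabla^2q_i(0)d\rangle\qquad(d\in L_i,\ i=1,\dots,s). \tag{8}$$

*Proof* (i)⇒(ii). Near $G(0)$, the polyhedron $\Xi$ equals $G(0)+T$, where $T=T_\Xi(G(0))$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{lin}T)^\perp$. Then $\Gamma$ is locally the preimage of the pointed polyhedral cone $\Pi T$ under $\Pi(G-G(0))$. By (4), the derivative of this map at $0$ is surjective.

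(ii)⇒(iii). Append linear coordinates to $G$ to obtain a diffeomorphism $\tilde G$. It maps $\Gamma$ locally onto a closed cone, which must be $\nabla\tilde G(0)T_\Gamma(0)=\nabla\tilde G(0)L$. Take $g=\nabla\tilde G(0)^{-1}\tilde G$.

(iii) implies (i), with $G=g$ and $\Xi=L$. It also implies (iv), with $M=\nabla g^T$, by the change of coordinates rule [18, Exercise 6.7].

(iv)⇒(v). Let $d\in L_i$ and $y(t)=g^{-1}(td)$ for small $t>0$. By Lemma 3.3, $q_i(y(t))=0$, so $\nabla q_i(y(t))\in\widehat N_\Gamma(y(t))$. Since $N_L(td)\subseteq d^\perp$, we obtain, with $W:=(M^{-1})^T$,

$$\langle\nabla q_i(y(t)),W(y(t))d\rangle=0 .$$

Differentiation at $t=0$ gives $\langle d,\nabla^2q_i(0)d\rangle+\langle a_i,W'(0;d)d\rangle=0$. Thus $\theta(d):=-\frac12W'(0;d)d$ solves (8).

(v)⇒(iii). For $Q=\mathrm{Id}-\theta$, Taylor's formula gives $q_i(Q(z))=o(\|z\|^2)$ on $L_i$. Apply Theorem 3.2 with $k=2$. □

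Comparing coefficients on the subspaces $\operatorname{span}L_i$ turns (8) into a finite linear system for the coefficients of $\theta$.

*Example 3.1* The set (2) has excess $1$, so Corollary 3.1 explains the substitution in the introduction. Explicitly, for $i=1,2$,

$$z_i^2\pm z_i-(z_3+z_3^2)=(\pm z_i-z_3)(1\pm z_i+z_3).$$

*Remark 3.1* CRCQ cannot be replaced by MFCQ. The system $\pm y_1y_2^4\le y_3$ satisfies MFCQ and (8), and $L$ is a half-space. Yet $\Gamma$ has corners at the points $(0,y_2,0)$, $y_2\neq0$, so it is not even $C^1$-flat.

The next result allows arbitrary excess. It covers, for instance, systems whose linearization consists of order constraints $z_i\le z_\nu$.

**Theorem 3.4** *Let $q$ be of class $C^k$, $2\le k\le\infty$, and satisfy CRCQ. Suppose that $A$ becomes totally unimodular after multiplying its rows by nonzero numbers and making an invertible linear change of variables. Then $q$ has a $C^k$ straightening, and so $\Gamma$ is $C^k$-flat.*

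*Proof* Let $B$ index a basis among the $a_i$, and write

$$\nabla q_i(y)=\sum_{b\in B}X_{ib}(y)\nabla q_b(y)\qquad(i\notin B).$$

The matrix $X$ is of class $C^{k-1}$. Pivoting preserves total unimodularity [20, Chap. 19], so $X(0)$ is totally unimodular up to scaling of rows and columns. We use only this property, which the reduction in Lemma 2.2 preserves. We may thus assume $\#B=m$.

The minor of $X(y)$ with rows $I'$ and columns $B'$ vanishes exactly when the gradients indexed by $(B\setminus B')\cup I'$ are dependent. By CRCQ, the same minors, and in particular the same entries, vanish for all $y$ near $0$.

We now use the scaling argument of Camion and of Brylawski and Lucas; cf. [15, Chap. 6]. Consider the bipartite graph whose edges are the nonzero entries of $X$, and fix a spanning forest. Proceeding along the forest, we find positive $C^{k-1}$ functions $u_i$ with $u_i(0)=1$ such that

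$$u_i(y)X_{ib}(y)/u_b(y)=X_{ib}(0) \tag{9}$$

on all forest edges. Call an edge *settled* if (9) holds for it near $0$.

Suppose some edge is unsettled, and choose one whose ends are closest in the graph of settled edges. Together with a shortest settled path, it forms a cycle. This cycle has no chord: a settled chord would shorten the path, and an unsettled one would have closer ends. The determinant of the corresponding square submatrix therefore has exactly two nonzero terms. In a totally unimodular matrix each is $\pm1$, so they cancel. Hence this minor vanishes at $0$, and thus for all $y$ near $0$, also after scaling. Its vanishing determines the scaled entry on the chosen edge from the other entries on the cycle. So that edge is settled, a contradiction.

Define a $C^{k-1}$ matrix function $W$ by $u_b(y)W(y)^T\nabla q_b(y)=a_b$ for $b\in B$. Then $W(0)=\mathrm{Id}$, and (9) gives

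$$u_i(y)W(y)^T\nabla q_i(y)=a_i\qquad\text{for all }i .$$

For small $z$, let $h(z)$ be the value at time $1$ of the solution of $\dot y=W(y)z$, $y(0)=0$. The map $h$ is of class $C^{k-1}$, and

$$h(z)=\Big(\int_0^1W(h(tz))\,dt\Big)z . \tag{10}$$

In particular, $h$ is normalized. If $z\in a_i^\perp$, then $q_i$ is constant along the solution. So $h$ maps $a_i^\perp$ locally onto $Z_i$.

The matrix in (10) is of class $C^{k-1}$. Hence, for each finite $j\le k$, there is a normalized polynomial map $Q$ with $h(z)=Q(z)+o(\|z\|^j)$. Then $q_i(Q(z))=o(\|z\|^j)$ on $a_i^\perp$. By Lemma 2.1(a), $Q^{-1}$ is a straightening of order $j$, and Theorem 3.1 applies. □

## 4 When $\Gamma$ is not flat

We first count the obstructions for gradients in general position. The vector fields tangent to a generic hyperplane arrangement are well understood [22]. What we need follows quickly from Lemma 3.2.

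**Proposition 4.1** *Let $m\ge2$ and $s=m+c$ with $c\ge0$, and let any $m$ of the $a_i$ be independent. On $\mathbb R^m$-valued forms of degree $l\ge1$, consider the linear map*

$$\Phi_l(\theta):=\big(\langle a_i,\theta\rangle|_{a_i^\perp}\big)_{i=1}^s .$$

*If $l\ge c$, then $\Phi_l$ is surjective. If $l\le c$, then its kernel consists of the maps $\rho(z)z$ with $\rho$ a scalar form of degree $l-1$, and its range has codimension $(c-l)\binom{m+l-2}{l}$.*

*Proof* Surjectivity is clear for $c=0$. It follows for $c=1,\dots,l$ by induction, using Lemma 3.2. For $c=l$ the kernel thus has dimension

$$m\binom{m+l-1}{l}-(m+l)\binom{m+l-2}{l}=\binom{m+l-2}{l-1}.$$

The maps $\rho(z)z$ always lie in the kernel and form a space of exactly this dimension. Each further vector $a_i$ therefore leaves the kernel unchanged, while it adds $\binom{m+l-2}{l}$ to the dimension of the target. □

Suppose in addition that $L$ has nonempty interior, that every $L_i$ is a facet, and that $c\ge2$. Every $C^2$ system with Jacobian $A$ then satisfies MFCQ and CRCQ. By Theorem 3.3, it has a description with unique multipliers exactly when its Hessians lie in a certain linear subspace of codimension

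$$(c-2)\,\frac{m(m-1)}2 .$$

For such Jacobians and $c\ge3$, non-uniqueness is therefore irremovable for almost all Hessians.

*Example 4.1* Let $c\ge3$, and let $\Gamma\subseteq\mathbb R^3$ be given by

$$q_0(y)=y_1+y_2^{\,c-1}\le0,\qquad q_i(y)=y_1+iy_2+i^2y_3\le0\quad(i=1,\dots,c+2).$$

Any three of the vectors $a_i=(1,i,i^2)$, $i=0,\dots,c+2$, are independent, so CRCQ holds. The direction $(-1,0,0)$ verifies MFCQ. For $d=(-\nu^2,2\nu,-1)$ we have $\langle a_i,d\rangle=-(i-\nu)^2$. Hence every constraint defines a facet, and $c(L)=c$.

Theorem 3.2 with $k=c-2$ and $Q=\mathrm{Id}$ shows that $\Gamma$ is $C^{c-2}$-flat. Suppose it were $C^{c-1}$-flat, and take $Q$ of degree at most $c-1$ as in Theorem 3.2(c). Each homogeneous term of $Q$ then preserves the $c+2$ planes $a_i^\perp$, $i\ge1$. By Proposition 4.1, $Q(z)=\rho(z)z$ for a scalar polynomial $\rho$ with $\rho(0)=1$. On the facet $L_0\subseteq\{z_1=0\}$ we obtain

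$$q_0(Q(z))=\rho(z)^{c-1}z_2^{\,c-1},$$

which is not $o(\|z\|^{c-1})$. So $\Gamma$ is not $C^{c-1}$-flat.

Up to order $c-2$, the derivatives of $q$ at $0$ are those of a linear system. The order $c-1$ in Theorem 3.2 is therefore optimal. For $c=3$ we obtain a convex set, given by five linear inequalities and one quadratic inequality, which has no description with unique multipliers. Thus none of the bounds in Corollary 3.1 can be raised.

For such a set, condition (iv) of Theorem 3.3 fails, so no $C^1$ matrix function as in (iv) transforms the normal cones of $L$ into those of $\Gamma$. A transformation that is nonlinear in the normal vector nevertheless exists. For $y\in\Gamma$, put

$$\Lambda(y,v):=\{\lambda\ge0\mid\nabla q(y)^T\lambda=v,\ \langle q(y),\lambda\rangle=0\}.$$

**Theorem 4.1** *Let $q$ be of class $C^2$ and satisfy CRCQ, and let $0\in S(\bar x)$. Put $\bar v=-F(\bar x,0)$, choose any $\bar\lambda\in\Lambda(0,\bar v)$, and let $H=\sum_i\bar\lambda_i\nabla^2q_i(0)$. Then there are a normalized $C^1$ map $g$ and a $C^1$ map $\tilde F$ such that, for $(x,y)$ near $(\bar x,0)$,*

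$$y\in S(x)\iff 0\in\tilde F(x,z)+N_L(z),\quad z=g(y). \tag{11}$$

*At $(\bar x,0)$ one has*

$$\tilde F=F,\qquad\nabla_x\tilde F=\nabla_xF,\qquad\nabla_z\tilde F=\nabla_yF+H .$$

*Corresponding solutions have the same multipliers with respect to $q(y)\le0$ and $Az\le0$.*

*Proof* Let $g$ be a $C^1$ straightening satisfying (5). Put $h=g^{-1}$ and $M(z)=\nabla g(h(z))^T$. By the change of coordinates rule,

$$\widehat N_\Gamma(h(z))=N_\Gamma(h(z))=M(z)N_L(z).$$

With $\varphi_0(z,w):=M(z)w$, the map $(z,w)\mapsto(h(z),\varphi_0(z,w))$ is thus a local homeomorphism of $\operatorname{Gr}N_L$ onto $\operatorname{Gr}N_\Gamma$.

For $w\in L^0$, let $\Lambda_0(w)=\{\lambda\ge0\mid A^T\lambda=w\}$. If $w\in N_L(z)$, then $\langle w,z\rangle=0$, so every $\lambda\in\Lambda_0(w)$ is supported on the indices active at $z$. By Lemma 2.1(b), these are the indices active at $h(z)$. Hence (5) gives

$$\Lambda(h(z),\varphi_0(z,w))=\Lambda_0(w),\qquad \varphi_0(z,w)=\nabla q(h(z))^T\lambda\quad(\lambda\in\Lambda_0(w)). \tag{12}$$

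Although $M$ is merely continuous, we show that the restriction of $\varphi_0$ to $\operatorname{Gr}N_L$ has a $C^1$ extension. Let $\lambda(w)$ be the projection of $\bar\lambda$ onto $\Lambda_0(w)$. It depends continuously on $w\in L^0$, because $\Lambda_0$ is convex-valued and Lipschitz on its domain [18, Example 9.35]. Define on $\operatorname{Gr}N_L$ the continuous matrix field

$$\mathcal J(z,w):=\Big[\ \sum_i\lambda_i(w)\nabla^2q_i(h(z))\,\nabla h(z)\quad\ M(z)\ \Big].$$

The graph of $N_L$ is the union of the convex pieces $C\times(L^0\cap C^\perp)$, where $C$ runs through the faces of $L$. Let $\zeta_t=(z_t,w_t)$ traverse a segment in one piece. Then $(z_t,w_\tau)$ lies in the same piece, and (12) yields

$$\varphi_0(\zeta_t)-\varphi_0(\zeta_\tau)=M(z_t)(w_t-w_\tau)+\big(\nabla q(h(z_t))-\nabla q(h(z_\tau))\big)^T\lambda(w_\tau).$$

Consequently, $\frac{d}{dt}\varphi_0(\zeta_t)=\mathcal J(\zeta_t)\dot\zeta_t$.

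Now let $\zeta=(z,w)$ and $\zeta'=(z',w')$ be points of the graph near $(0,\bar v)$, and let $P_L$ be the projection onto $L$. Map the segment from $z+w$ to $z'+w'$ by $\xi\mapsto(P_L\xi,\xi-P_L\xi)$. The image is a polygonal path from $\zeta$ to $\zeta'$, each of whose segments lies in one piece. Its length is at most $\sqrt2\,\|\zeta'-\zeta\|$. Integration along it gives

$$\varphi_0(\zeta')-\varphi_0(\zeta)-\mathcal J(\zeta)(\zeta'-\zeta)=o(\|\zeta'-\zeta\|),$$

uniformly on a compact neighborhood of $(0,\bar v)$ in the graph. This is the hypothesis of Whitney's extension theorem [21]. Hence there is a $C^1$ map $\varphi$ on $\mathbb R^{2m}$ with $\varphi=\varphi_0$ and $\nabla\varphi=\mathcal J$ on that compact set.

The map $\Psi(z,w):=(h(z),\varphi(z,w))$ fixes $(0,\bar v)$, and

$$\nabla\Psi(0,\bar v)=\begin{bmatrix}\mathrm{Id}&0\\ H&\mathrm{Id}\end{bmatrix}. \tag{13}$$

It is therefore a local $C^1$ diffeomorphism, with an inverse of the form $(g(y),\psi(y,v))$. On $\operatorname{Gr}N_L$ it agrees with the homeomorphism above. So, near $(0,\bar v)$,

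$$v\in\widehat N_\Gamma(y)\iff\psi(y,v)\in N_L(g(y)).$$

Now $\tilde F(x,z):=-\psi\big(h(z),-F(x,h(z))\big)$ satisfies (11). Its derivatives follow from $\nabla\psi(0,\bar v)=[-H\ \ \mathrm{Id}]$, and the assertion on multipliers follows from (12). □

*Remark 4.1* Since $g$ is normalized, the solution maps of the two GEs in (11) have the same regular and limiting coderivatives at $(\bar x,0)$. No assumption on $\nabla_xF$ is needed for this. Moreover, with $K=L\cap\bar v^\perp$, the sets $\operatorname{Gr}N_L-(0,\bar v)$ and $\operatorname{Gr}N_K$ coincide near the origin by the reduction lemma [6]. As a by-product, (13) therefore gives

$$D^*N_\Gamma(0,\bar v)(b)=Hb+D^*N_K(0,0)(b),$$

which is obtained in [10, Proposition 3.2] for independent gradients.

## 5 Conclusions

For $C^2$ inequality systems satisfying CRCQ, the linear system (8) decides whether non-unique multipliers can be removed by another $C^2$ description with a polyhedral target. They can be removed for the sets in the examples of [10], for tangent cones of excess at most two, and for totally unimodular Jacobians. With six or more constraints, the curvature of the facets may prevent this. For smoother data, further obstructions occur only up to order $c(L)-1$, and this bound is attained. In all cases, the GE is locally $C^1$-equivalent to a variational inequality over $L$, whose linearization can be formed with any one multiplier.

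## References

1. Andreani, R., Silva, P.J.S.: Constant rank constraint qualifications: a geometric introduction. Pesqui. Oper. **34**, 481–494 (2014)
2. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
3. Chieu, N.H., Trang, N.T.Q., Yen, N.T.H.: Tilt stability for nonlinear programs under relaxed constant rank constraint qualification. arXiv:2508.06927 (2025)
4. Damon, J.: Higher multiplicities and almost free divisors and complete intersections. Mem. Am. Math. Soc. **123**, no. 589 (1996)
5. Derksen, H., Sidman, J.: Castelnuovo–Mumford regularity by approximation. Adv. Math. **188**, 104–123 (2004)
6. Dontchev, A.L., Rockafellar, R.T.: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIAM J. Optim. **6**, 1087–1105 (1996)
7. Gfrerer, H., Outrata, J.V.: On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. Optimization **65**, 671–700 (2016)
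8. Hamada, N., Hayano, K., Teramoto, H.: Constraint qualification for generic parameter families of constraints in optimization. arXiv:2510.02381 (2025)
9. Henrion, R., Kruger, A.Y., Outrata, J.V.: Some remarks on stability of generalized equations. J. Optim. Theory Appl. **159**, 681–697 (2013)
10. Henrion, R., Outrata, J.V., Surowiec, T.: On regular coderivatives in parametric equilibria with non-unique multipliers. Math. Program. **136**, 111–131 (2012)
11. Janin, R.: Directional derivative of the marginal function in nonlinear programming. Math. Program. Stud. **21**, 110–126 (1984)
12. Lu, S.: Implications of the constant rank constraint qualification. Math. Program. **126**, 365–392 (2011)
13. Ma, J., Sun, D.: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194 (2025)
14. Mascarenhas, W.F.: A simple canonical form for nonlinear programming problems and its use. arXiv:1803.11304 (2018)
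15. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press, Oxford (2011)
16. Pang, J.-S., Ralph, D.: Piecewise smoothness, local invertibility, and parametric analysis of normal maps. Math. Oper. Res. **21**, 401–426 (1996)
17. Robinson, S.M.: Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy. Math. Program. Stud. **22**, 217–230 (1984)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Saito, M.: Degeneration of pole order spectral sequences for hyperplane arrangements of 4 variables. arXiv:1902.03838 (2019)
20. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
21. Whitney, H.: Analytic extensions of differentiable functions defined in closed sets. Trans. Am. Math. Soc. **36**, 63–89 (1934)
22. Yuzvinsky, S.: A free resolution of the module of derivations for generic arrangements. J. Algebra **136**, 432–438 (1991)
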